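# Instance Optimal Decoding by Thresholding for Arbitrary Random Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

A random $n\times N$ matrix $\Phi$ and a decoder $\Delta$ are instance optimal in probability of order $k$ if, for each $x\in\mathbb R^N$, the $\ell_2$ error of $\Delta(\Phi x)$ is with high probability at most a fixed multiple of the best $k$-term error of $x$. Cohen, Dahmen and DeVore proved that a thresholding decoder has this property for $k\le an/\log(N/n)$, provided that $\|\Phi x\|$ concentrates around $\|x\|$. We remove the concentration hypothesis. Our only assumption is that *some* decoder, of any complexity, is instance optimal of an order $K$ in this range, with failure probability exponentially small in $n$. Thresholding, applied after a linear change of the measurements, is then instance optimal of order proportional to $K$, with any prescribed confidence and in polynomial time. It is stable under noise if the given decoder is. When the columns are given random signs and a random order, the change of measurements is explicit and the constants do not depend on the confidence. Under concentration, the exponential probability bound is recovered. A reduction shows that attaining this bound efficiently for all families would solve sparse recovery for ill-conditioned matrices in polynomial time.

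**AMS Subject Classification:** 94A12, 41A25, 60B20, 68Q25

**Key Words:** Compressed sensing, instance optimality in probability, thresholding, preconditioning, random matrices.

## 1 Introduction

### 1.1 Background

In compressed sensing, a vector $x\in\mathbb R^N$ is to be approximated from $n\le N$ measurements $y=\Phi x+e$, where $e$ is noise. We write $\|\cdot\|$ for the Euclidean norm and the operator norm, $\Sigma_k$ for the vectors with at most $k$ nonzero entries, and $x_S$ for the restriction of $x$ to an index set $S$. The benchmark for a decoder is
$$\sigma_k(x):=\min_{z\in\Sigma_k}\|x-z\|.$$

A fixed matrix cannot give error $C\sigma_k(x)$ for all $x$ unless $n$ is proportional to $N$. A random matrix can give it for each $x$ with high probability [6]. In [7], Cohen, Dahmen and DeVore considered random families $\Phi(\omega)$ on a probability space $(\Omega,\rho)$ with the following property.

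**P1:** For all $x$ and $0<\delta\le1$,
$$\rho\big\{\,\big|\|\Phi x\|^2-\|x\|^2\big|>\delta\|x\|^2\big\}\le b_1\exp(-c_1n\delta^2).$$

Their main result, Theorem 4.1 of [7], is that under **P1** the output $x^*$ of a thresholding algorithm satisfies
$$\|x-x^*\|\le 92\,\sigma_k(x)+90\,\|e\| \tag{1.1}$$
outside an event of probability $b\exp(-cn)$. This holds in the *large range* $k\le an/\log(N/n)$.

Results of this kind are now known for orthogonal matching pursuit [8, 26, 27], and for $\ell_1$-minimization with subgaussian and certain heavy-tailed ensembles [10, 13]. Robust gradient methods treat independent rows under moment conditions [20, 28]. Specially designed matrices allow decoding in sublinear time [12, 21]. In each case the analysis of the efficient decoder rests on a property of the distribution, such as concentration, independence or a hashing structure. The results that apply to arbitrary matrices [4, 6, 17] concern ideal decoders and give no bound on their running time.

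For the weaker benchmark $k^{-1/2}\sigma_k(x)_{\ell_1}$ there is no such division. If any decoder attains it for all $x$, then so does $\ell_1$-minimization, after $k$ is reduced by a constant factor [6, 16]. The corresponding statement about $\ell_1$-minimization is false for instance optimality in probability, as an example of Lecué and Mendelson [19] shows (see §8).

### 1.2 Objectives

We ask whether thresholding succeeds for *every* random family that can be decoded at all. We therefore replace **P1** by a property **P0**. It says that an estimate like (1.1) holds at some order $K$, with exponentially small failure probability, for some unspecified decoder. This property is necessary for the conclusion of [7], and it involves no independence, moments or concentration.

Under **P0**, Theorem 4.1 gives the following for a polynomial time thresholding decoder. We omit a term $b\exp(-cn)$ from the probabilities.

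* For every family, the error is at most $C(t\sigma_k(x)+\|e\|)$, except with probability $t^{-2}+Ck/K$.
* If the columns have random signs and a random order, which can always be arranged, the error is at most $C(\sigma_k(x)+\|e\|)$. For all $k\le aK$, the failure probability is at most $b\exp(-cKn/N)$. With $N^g$ times as much work, it is also at most $2^{-g}+b\exp(-cK)$. The constants do not depend on $g$.
* If $\|\Phi x\|$ satisfies an exponential upper tail bound, the failure probability is exponentially small in $n$. This contains (1.1), up to the values of the constants.

The first two probability bounds are weaker than $\exp(-cn)$, and §7 gives a computational reason for this. We have not tried to optimize constants.

The main step is to show that **P0** forces a suitably preconditioned matrix $\Psi=M\Phi$ to be bounded below on sparse vectors, and bounded above in mean square on all vectors. Two such properties were known to be sufficient for an ideal decoder [6, 17]. Here they are derived from the existence of a decoder.

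Several earlier ideas enter the proof. Gaussian tails were used for lower bounds by Price and Woodruff [23]. Whitening the rows appears in [1, 14]. Our choice of preconditioner follows the determinant maximization of Kiefer and Wolfowitz [18], in a form familiar from multi-antenna capacity [25]. The deterministic algorithm combines the greedy estimate of [3, 11] with the thinning of [7, 22], and its hypotheses resemble those of Theorem B in [19]. Arbitrary matrices and random supports are also studied in [5], where the goal is small prediction error from a number of samples polynomial in $k$ and $\log N$.

In §2 we define **P0** and state its consequences. The deterministic algorithm is described in §3, and the main theorem is proved in §4. The supporting results are proved in §5 and §6. The reduction is in §7, and §8 gives examples.

## 2 The setting

Let $\Phi(\omega)$, $\omega\in\Omega$, be any random $n\times N$ matrix with $n\le N$. The measurements are
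$$y=\Phi x+\gamma e,$$
where $\gamma=1$ in the noisy model and $\gamma=0$ in the noiseless model. We fix one of the two, and an integer $1\le K\le n/\log(3N/n)$.

**P0:** There is a measurable map $\Delta:\Omega\times\mathbb R^n\to\mathbb R^N$ such that, for each $x\in\mathbb R^N$ and $e\in\mathbb R^n$,
$$\rho\big\{\|x-\Delta(\omega,\Phi x+\gamma e)\|>C_0(\sigma_K(x)+\|e\|)\big\}\le b_0\exp(-c_0n). \tag{2.1}$$

We may assume that $C_0,b_0\ge1$ and $0<c_0\le1/2$. Our algorithm never calls $\Delta$.

Call a deterministic symmetric $N\times N$ matrix $B$ *admissible* if
$$\tfrac nN I\preceq B\preceq 2I,\qquad \operatorname{tr}B\le 2n.$$
The simplest example is $B_0:=\frac nN I$. For admissible $B$ define
$$G:=\Phi B\Phi^T+\gamma^2I,\qquad M:=G^{-1/2},\qquad \Psi:=M\Phi. \tag{2.2}$$
If $G$ is singular, it is inverted on its range, which contains the range of $\Phi$. Since $\Psi B\Psi^T+\gamma^2M^2\preceq I$, we always have
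$$\Psi\Psi^T\preceq \tfrac Nn I,\qquad \|\gamma M\|\le1. \tag{2.3}$$
The columns of $\Psi$ are denoted by $\psi_i$, and their norms by $w_i$.

We shall use only the lower half of the restricted isometry property.

**LRIP$(d,\alpha)$:** $\ \|\Psi z\|\ge\alpha\|z\|$ for all $z\in\Sigma_d$.

Put $\alpha:=\sqrt{c_0}/(34C_0)$. Choose $a\in(0,1]$ and define $m$ by
$$a\Big(3+\log\frac1{\alpha a}\Big)\le \frac{c_0}4,\qquad m:=\lfloor aK/4\rfloor. \tag{2.4}$$
We assume $K\ge4/a$, so that $m\ge1$ and $m\ge aK/8$.

**Proposition 2.1** *Assume **P0** and let $B$ be admissible. Then $\Psi$ satisfies **LRIP**$(4m,\alpha)$ on a set $\Omega_0$ with $\rho(\Omega_0^c)\le12b_0\exp(-c_0n/4)$.*

The next two propositions supply upper bounds. Neither uses **P0**.

**Proposition 2.2** *For every random family there is an admissible matrix $B_*$, depending only on $\gamma$ and the law of $\Phi$, for which*
$$\mathbb E\|\Psi z\|^2\le\|z\|^2,\qquad z\in\mathbb R^N.$$

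A family is *invariant* if $\Phi Q$ has the same law as $\Phi$ for every signed permutation matrix $Q$. If $\Phi$ is arbitrary and $Q$ is an independent uniform signed permutation, then $\Phi Q$ is invariant. It inherits **P0** with the same constants, through the decoder $Q^{-1}\Delta$.

**Proposition 2.3** *Let $\Phi$ be invariant and $B=B_0$.*

(i) *Let $\|z\|\le1$ and $1\le L\le n$. With probability at least $1-4\exp(-L)$, there is a set $J$ with $\#J\le16L$ and $\|\Psi z_{J^c}\|\le18$.*

(ii) *Let $p_i\ge0$ with $\sum_ip_i\le3$. For all $\tau>0$ and $R\ge9$,*
$$\rho\Big\{\sum_i\min(p_iw_i^2,\tau)\ge R\Big\}\le(9/R)^{R/\tau}.$$

These propositions are proved in §6.

## 3 A deterministic algorithm

The matrix $\Psi$ may have very long columns and need not satisfy any useful upper restricted isometry bound. We therefore normalize the correlations and update the residual after each accepted index.

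### 3.1 Description of the algorithm and its error bound

The input is a vector $v\in\mathbb R^n$. An integer $0\le g\le m$ specifies how many columns are guessed by enumeration, and the basic algorithm has $g=0$. Let $P_\Gamma$ be the orthogonal projector onto the span of the $\psi_i$, $i\in\Gamma$. Zero columns are ignored, and ties are broken by index.

**Sweep**$[\Psi,v,m,g]\to x^*$

For each set $F$ of $g$ indices, put $\Lambda_0:=\emptyset$ and carry out the following round for $j=0,\dots,m$.

(i) Set $\Gamma:=F\cup\Lambda_j$. The residual $r:=v-P_\Gamma v$ is updated whenever $\Gamma$ changes.

(ii) Compute $\lambda:=\max_i|\langle r,\psi_i\rangle|/w_i$. If $\lambda=0$, go to (iii). Otherwise keep $\lambda$ fixed, run through $i=1,\dots,N$, and add $i$ to $\Gamma$ whenever
$$|\langle r,\psi_i\rangle|\ge\lambda w_i/2. \tag{3.1}$$
Then repeat (ii). As soon as $m$ indices have been added in this round, go to (iii).

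(iii) Let $z^j$ minimize $\|v-\Psi z\|$ over the vectors supported in $\Gamma$, taking the minimizer of least norm. Let $\Lambda_{j+1}$ index the $m$ entries of $z^j$ of largest modulus.

The output $x^*$ is the vector $z^j$ with the smallest residual, over all $F$ and $j$.

Each pass through (ii) with $\lambda>0$ adds at least one index. The algorithm therefore uses $O(N^g m^2nN)$ arithmetic operations, whatever the dynamic range of the signal.

**Theorem 3.1** *Let $\Psi$ satisfy **LRIP**$(4m,\alpha)$, and let $v=\Psi u+\tilde e$ with $u\in\Sigma_m$. Suppose that $u$ is supported in $F\cup S\cup J$, where*
$$\#F\le g,\qquad \sum_{i\in S}w_i^2\le\frac{\alpha^2m}{1024}. \tag{3.2}$$
*Then the output of **Sweep** satisfies*
$$\|u-x^*\|\le\frac8\alpha\Big(\|\tilde e\|+\frac1{\sqrt m}\sum_{i\in J}w_i|u_i|\Big). \tag{3.3}$$

The proof is in §5. We first draw the consequences for random matrices.

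## 4 Thresholding for arbitrary random families

Our decoder is the following.

**WThresh**$[y,B,g]\to x^*$: form $M$ and $\Psi$ by (2.2), and return **Sweep**$[\Psi,My,m,g]$.

It needs neither $k$ nor the noise level. For $B=B_0$ it uses only $\Phi$, $y$ and the parameters $m,g,\gamma$. The matrix $B_*$ is fixed once for the whole family and is part of the description of the decoder.

**Theorem 4.1** *Assume **P0**, and let $0\le g\le m$. There are constants $C,b,c>0$, depending only on $C_0,b_0,c_0$, with the following property. In each of the cases below, for every $x\in\mathbb R^N$ and $k\ge1$, there is a set $\Omega(x)$ with*
$$\rho(\Omega(x)^c)\le b\exp(-cn)+\delta \tag{4.1}$$
*such that, for all $\omega\in\Omega(x)$ and all $e\in\mathbb R^n$, the output of **WThresh** satisfies*
$$\|x-x^*\|\le C\big(t\,\sigma_k(x)+\|e\|\big). \tag{4.2}$$

(i) *The family is arbitrary, $B=B_*$ and $t\ge1$. Here $\delta=t^{-2}+Ck/K$.*

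(ii) *The family is invariant, $B=B_0$ and $t=1$. Here*
$$\delta=4\exp(-k)+(Ck/K)^{s},\qquad s:=\max\{g+1,\ cKn/N\}.$$

(iii) *We have $\gamma=1$, and for some $t\ge1$ the bound $\rho\{\|\Phi z\|>t\|z\|\}\le b_0\exp(-c_0n)$ holds for each $z$. The matrix $B$ is any admissible matrix and $k\le K/(Ct^2)$. Here $\delta=0$.*

**Proof:** We work on the set $\Omega_0$ of Proposition 2.1. Write $\sigma:=\sigma_k(x)$ and
$$R:=\frac{\alpha^2m}{1024k}.$$
Take $C:=73728/(\alpha^2a)$, so that $9/R\le Ck/K$. If $R<9$, then $\delta>1$ in cases (i) and (ii), and case (iii) does not occur. We may thus assume $R\ge9$, which implies $18k\le m$. The input of **Sweep** is $v=\Psi x+\gamma Me$, and $\|\gamma Me\|\le\|e\|$ by (2.3).

*Cases (i) and (iii).* Let $S$ index the $k$ largest entries of $x$, and suppose that
$$\sum_{i\in S}w_i^2\le kR,\qquad \|\Psi x_{S^c}\|\le t\sigma. \tag{4.3}$$
Theorem 3.1, with $u=x_S$ and $F=J=\emptyset$, gives
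$$\|x-x^*\|\le\sigma+\frac8\alpha(t\sigma+\|e\|),$$
and hence (4.2).

In case (i), Proposition 2.2 and Markov's inequality show that (4.3) fails with probability at most $1/R+t^{-2}$.

In case (iii) we have $\|M\|\le1$ and $t^2\le R$. Apply the upper tail bound to $x_{S^c}$ and to the $k$ coordinate vectors indexed by $S$. Then (4.3) fails with probability at most $(n+1)b_0\exp(-c_0n)$, which is absorbed in the first term of (4.1).

*Case (ii).* Now let $S$ index the $2k$ largest entries of $x$. Put $z:=x_{S^c}/\sigma$, or $z:=0$ if $\sigma=0$. Then $\|z\|\le1$ and $z_i^2\le1/k$ for all $i$.

By Proposition 2.3(i), except with probability $4\exp(-k)$ there is a set $J$, which we may take disjoint from $S$, such that
$$\#J\le16k,\qquad \|\Psi x_{(S\cup J)^c}\|\le18\sigma. \tag{4.4}$$

Define $p_i:=1/k$ for $i\in S$ and $p_i:=z_i^2$ otherwise. Then $\sum_ip_i\le3$, and (2.3) gives $p_iw_i^2\le N/(nk)$. Put
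$$s':=\max\{g+1,\ Rnk/N\},\qquad \tau:=R/s'.$$
Since $Rk\ge\alpha^2aK/8192$, we have $s'\ge s$ if $c$ is small enough. By Proposition 2.3(ii), except with probability $(9/R)^{s'}\le(Ck/K)^s$,
$$\sum_i\min(p_iw_i^2,\tau)<R. \tag{4.5}$$

Let $F:=\{i:p_iw_i^2>\tau\}$. If $s'=g+1$, then (4.5) gives $\#F\le g$. Otherwise $\tau=N/(nk)$ and $F$ is empty. In both cases $\sum_{i\notin F}p_iw_i^2\le R$. Using the Cauchy–Schwarz inequality for the second sum, we obtain
$$\sum_{i\in S\setminus F}w_i^2\le kR,\qquad \frac1{\sqrt m}\sum_{i\in J\setminus F}w_i|x_i|\le\sigma\sqrt{\frac{16kR}m}\le\sigma.$$

Apply Theorem 3.1 to $u=x_{S\cup J}\in\Sigma_{18k}$, with the sets $F$, $S\setminus F$ and $J\setminus F$. By (4.4),
$$\|x-x^*\|\le\sigma+\frac8\alpha(19\sigma+\|e\|),$$
which gives (4.2). $\square$

Property **P1** implies **P0** in the large range (see §8), and it implies the upper tail bound with $t=2$. Thus case (iii) contains the theorem of [7], up to constants. Case (ii) has the following consequence for all families.

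**Corollary 4.2** *Let $\Phi$ satisfy **P0**. Measure with $\Phi Q$, where $Q$ is an independent uniform signed permutation, and decode with $B=B_0$. Then, for each $x$, the estimate*
$$\|x-x^*\|\le C(\sigma_k(x)+\|e\|)$$
*holds*

(i) *for all $k\le K/(2C)$, except with probability*
$$2^{-\max\{g+1,\ cKn/N\}}+b'\exp(-c'K),$$
*where $b',c'>0$ depend only on the constants in **P0**;*

(ii) *for all $k\le K^{1-\theta}$, except with probability $O(K^{-\theta(g+1)})$, for fixed $g$ and $0<\theta<1$.*

**Proof:** Apply Theorem 4.1(ii) with the largest integer $k$ in the stated range. Then use that $\sigma_k(x)$ is nonincreasing in $k$ and that $K\le n$. $\square$

For example, suppose that $K$ is proportional to $n/\log(3N/n)$ and $N\le n^{2-\theta}$. The basic algorithm then covers the large range with failure probability $O(\exp(-c''n^\theta/\log n))$ for some $c''>0$. For $N\ge n^2$ we do not know whether a fixed polynomial running time can always give a vanishing failure probability on the whole large range.

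## 5 Proof of Theorem 3.1

Enlarge $F$ to have exactly $g$ elements, and consider the rounds performed for this set. Put
$$d_j:=\|u_{\Lambda_j^c}\|,\qquad V_j:=\frac{\alpha\sqrt m}{32}\,d_j+\sum_{i\in J}w_i|u_i|,\qquad r^j:=v-\Psi z^j.$$
The first lemma adapts the estimate for orthogonal greedy approximation in [3, 11].

**Lemma 5.1** *For each $j$ we have $\|r^j\|\le\max\{2\|\tilde e\|,\ 4V_j/\sqrt m\}$.*

**Proof:** Suppose $\|r^j\|>2\|\tilde e\|$. The same inequality then holds for every residual $r$ in round $j$. Since $\Gamma\supset F\cup\Lambda_j$, the Cauchy–Schwarz inequality and (3.2) give $\sum_{i\notin\Gamma}w_i|u_i|\le V_j$. The residual is orthogonal to the columns indexed by $\Gamma$, so at the start of each pass
$$\|r\|^2=\langle r,\Psi u\rangle+\langle r,\tilde e\rangle\le\lambda V_j+\tfrac12\|r\|^2.$$
Hence $\lambda V_j\ge\|r\|^2/2>0$, and the round ends only when $m$ indices have been added.

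By (3.1), each added index lowers $\|r\|^2$ by at least $\lambda^2/4$. If a pass adds $q$ indices and changes $\|r\|^2$ from $E$ to $E'$, then
$$\frac1{E'}-\frac1E\ge\frac{E-E'}{E^2}\ge\frac{q\lambda^2}{4E^2}\ge\frac q{16V_j^2}.$$
Summing over the passes gives $\|r^j\|^{-2}\ge m/(16V_j^2)$. $\square$

The second lemma is a case of Lemma 5.7 in [7].

**Lemma 5.2** *If $d_{j+1}\le d_j/2$ for $0\le j<m$, then $d_j\le\sigma_j(u)$ for $0\le j\le m$.*

**Proof:** We have $d_0=\sigma_0(u)$. Assume the claim for $j$, and label the coordinates so that $|u_1|\ge|u_2|\ge\cdots$. If $\Lambda_{j+1}$ contains $1,\dots,j+1$, then $d_{j+1}\le\sigma_{j+1}(u)$. Otherwise $u_{j+1}^2\le d_{j+1}^2\le\sigma_j(u)^2/4$, and so
$$\sigma_{j+1}(u)^2=\sigma_j(u)^2-u_{j+1}^2\ge\tfrac34\sigma_j(u)^2\ge d_{j+1}^2.\qquad\square$$

To prove the theorem, let $\varepsilon$ be the quantity in parentheses in (3.3). Lemma 5.1 gives
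$$\|r^j\|+\|\tilde e\|\le4\varepsilon+\alpha d_j/8. \tag{5.1}$$
Every candidate $z$ computed by the algorithm lies in $\Sigma_{3m}$. By **LRIP**,
$$\alpha\|u-z\|\le\|v-\Psi z\|+\|\tilde e\|. \tag{5.2}$$

Suppose that $d_j>32\varepsilon/\alpha$ for all $j\le m$. Then (5.1) and (5.2) give $\|u-z^j\|\le d_j/4$. The restriction of $z^j$ to $\Lambda_{j+1}$ is a best approximation to $z^j$ from $\Sigma_m$, and $u\in\Sigma_m$. Therefore
$$d_{j+1}\le\|u-(z^j)_{\Lambda_{j+1}}\|\le2\|u-z^j\|\le d_j/2.$$
Lemma 5.2 yields $d_m\le\sigma_m(u)=0$, a contradiction.

Thus $d_j\le32\varepsilon/\alpha$ for some $j$, and for this $j$ the right side of (5.1) is at most $8\varepsilon$. The residual of $x^*$ has norm at most $\|r^j\|$, so (5.2) proves (3.3). $\square$

## 6 Analysis of the preconditioner

### 6.1 Proof of Proposition 2.1

A decoder satisfying **P0** must detect a sparse vector hidden in a Gaussian tail. The best error probability of such a test is governed by $\|\Psi v\|$.

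We use the Bretagnolle–Huber inequality [24, Lemma 2.6]. For probability measures $P_0,P_1$ and any event $\mathcal A$, it states that
$$P_0(\mathcal A^c)+P_1(\mathcal A)\ge\tfrac12\exp(-\mathrm{KL}(P_0,P_1)), \tag{6.1}$$
where $\mathrm{KL}$ is the Kullback–Leibler divergence.

**Lemma 6.1** *Assume **P0** and let $B$ be admissible. For each unit vector $v\in\Sigma_K$,*
$$\rho\{\|\Psi v\|<2\alpha\}\le12b_0\exp(-c_0n/2).$$

**Proof:** Let $\xi\in\mathbb R^N$ and $\xi'\in\mathbb R^n$ be standard Gaussian vectors, independent of each other and of $\omega$. Put
$$\tau:=\frac1{17C_0},\qquad z:=\frac{\tau}{\sqrt n}B^{1/2}\xi,\qquad e:=\frac{\tau}{\sqrt n}\xi'.$$
The function $\xi\mapsto\|B^{1/2}\xi\|$ is $\sqrt2$-Lipschitz and has mean at most $\sqrt{2n}$. By Gaussian concentration, $\|z\|>3\tau$ has probability at most $\exp(-n/2)$. The same bound holds for $\|e\|>2\tau$.

For $i\in\{0,1\}$ set $y_i:=\Phi(iv+z)+\gamma e$. Note that $\sigma_K(iv+z)\le\|z\|$. By (2.1) and Fubini's theorem, for each $i$ the estimate
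$$\|\Delta(\omega,y_i)-iv\|\le3\tau+5C_0\tau<\tfrac12 \tag{6.2}$$
fails with probability at most $3b_0\exp(-c_0n)$.

Let $P_i^\omega$ be the law of $y_i$ given $\omega$, and define
$$\mathcal A_\omega:=\{y:\|\Delta(\omega,y)\|<1/2\},\qquad f(\omega):=P_0^\omega(\mathcal A_\omega^c)+P_1^\omega(\mathcal A_\omega).$$
By (6.2), $\mathbb Ef\le6b_0\exp(-c_0n)$.

The measure $P_i^\omega$ is Gaussian with mean $i\Phi v$ and covariance $\tau^2G/n$. Since $\Phi v$ lies in the range of $G$,
$$\mathrm{KL}(P_0^\omega,P_1^\omega)=\frac{n\|\Psi v\|^2}{2\tau^2}.$$
If $\|\Psi v\|<2\alpha=\tau\sqrt{c_0}$, then (6.1) gives $f(\omega)\ge\frac12\exp(-c_0n/2)$. Markov's inequality finishes the proof. $\square$

Now let $d:=4m\le K$ and $\eta:=\alpha\sqrt{n/N}$. The unit vectors of $\Sigma_d$ contain an $\eta$-net $\mathcal N$ with at most $(3N/d)^d(3/\eta)^d$ elements.

Write $\ell:=\log(3N/n)\ge1$, so that $d\le an/\ell$. The function $d\mapsto d\log(9N/(\eta d))$ is increasing on $(0,N]$. Hence, by (2.4),
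$$\log\#\mathcal N\le\frac{an}{\ell}\log\frac{9(N/n)^{3/2}\ell}{\alpha a}\le an\Big(3+\log\frac1{\alpha a}\Big)\le\frac{c_0n}4.$$

By Lemma 6.1, we have $\|\Psi v\|\ge2\alpha$ for all $v\in\mathcal N$, except with probability $12b_0\exp(-c_0n/4)$. By (2.3), $\eta\|\Psi\|\le\alpha$. On this event every unit vector of $\Sigma_d$ therefore satisfies $\|\Psi v\|\ge\alpha$. $\square$

### 6.2 Proof of Proposition 2.2

Let $G_0$ and $X:=G_0^{-1/2}\Phi$ be the matrices (2.2) for $B_0$. For positive semidefinite $A$ define
$$f(A):=\mathbb E\log\det(I+XAX^T)-\operatorname{tr}A.$$
Since $\|X\|^2\le N/n$, this function is finite and continuous, and it can be differentiated under the expectation. No moments of $\Phi$ are needed. Moreover,
$$f(A)\le n\log\big(1+\tfrac Nn\operatorname{tr}A\big)-\operatorname{tr}A,$$
which tends to $-\infty$ with $\operatorname{tr}A$. So $f$ has a maximizer $A$. Put
$$H:=\mathbb E\big[X^T(I+XAX^T)^{-1}X\big].$$

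The derivative of $f$ at $A$ in the direction $zz^T$ is $z^THz-\|z\|^2$. It cannot be positive, so $H\preceq I$. If $z$ is a unit eigenvector of $A$ with eigenvalue $\mu>0$, then both directions $\pm zz^T$ are feasible, and $z^THz=1$.

With $Y:=XA^{1/2}$ we have
$$A^{1/2}HA^{1/2}=\mathbb E\big[Y^T(I+YY^T)^{-1}Y\big].$$
The matrix under the expectation is positive semidefinite, with norm at most $1$ and rank at most $n$. Each positive eigenvalue of $A$ therefore satisfies
$$\mu=z^TA^{1/2}HA^{1/2}z\le1.$$
Summing this identity over an eigenbasis gives $\operatorname{tr}A\le n$. Thus $B_*:=B_0+A$ is admissible.

For $B=B_*$ we have $G=G_0^{1/2}(I+XAX^T)G_0^{1/2}$. Inverting on the range of $G_0$ gives $\Psi^T\Psi=X^T(I+XAX^T)^{-1}X$. Hence $\mathbb E\Psi^T\Psi=H\preceq I$. $\square$

### 6.3 Proof of Proposition 2.3

For $B=B_0$, replacing $\Phi$ by $\Phi Q$ leaves $M$ unchanged. By invariance and conditioning, we may therefore assume that $\Psi=\Psi^0Q$, where $\Psi^0$ is a fixed matrix satisfying (2.3) and $Q$ is a uniform signed permutation.

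*Proof of (i).* Split the indices into two sets of size at most $\lceil N/2\rceil$, and treat each set separately. Reveal the positions and signs of its columns one at a time. At each step at least $N/2$ columns of $\Psi^0$ are unused. Given the past, $X_i:=z_i\psi_i$ is therefore symmetric and satisfies
$$\mathbb E[X_iX_i^T\mid\text{past}]\preceq\frac{2z_i^2}nI. \tag{6.3}$$

We maintain a partial sum $Y$, starting from $0$. At step $i$ put
$$\zeta_i:=L\|X_i\|^2+\frac{L^2}{81}\langle X_i,Y\rangle^2.$$
If $\zeta_i>1$, reject $i$ and put $\mu_i:=0$. Otherwise accept $i$, put $\mu_i:=\langle X_i,Y\rangle$, and add $X_i$ to $Y$. Halt if $\|Y\|>9$, and set all later $\zeta_i$ and $\mu_i$ equal to zero.

By (6.3) and $L\le n$, we have $\mathbb E[\zeta_i\mid\text{past}]\le4Lz_i^2$. Since $\exp(h)\le1+7h/4$ on $[0,1]$,
$$\mathbb E\exp\Big(\sum_i\min(\zeta_i,1)\Big)\le\exp(7L).$$
Except with probability $\exp(-L)$, the sum in the exponent is thus at most $8L$. In that case at most $8L$ indices are rejected, and
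$$\sum_{i\text{ accepted}}\|X_i\|^2\le8,\qquad \sum_i\mu_i^2\le\frac{648}L. \tag{6.4}$$

Acceptance does not depend on the sign of $X_i$, so $\mu_i$ is conditionally symmetric. As in [9], the inequality $\cosh h\le\exp(h^2/2)$ gives
$$\mathbb E\exp\Big(\theta\sum_i\mu_i-\frac{\theta^2}2\sum_i\mu_i^2\Big)\le1.$$
Take $\theta=L/18$. The probability that (6.4) holds and $\sum_i\mu_i>36$ is then at most $\exp(-L)$.

Outside the two exceptional events, the final sum satisfies
$$\|Y\|^2=\sum_{i\text{ accepted}}\|X_i\|^2+2\sum_i\mu_i\le80.$$
In particular the process did not halt. Taking $J$ to be the rejected indices of both halves proves (i).

*Proof of (ii).* The vector $(w_1,\dots,w_N)$ is a uniformly random permutation of a fixed list. Such a vector is negatively associated [15], so $\mathbb E\prod_if_i(w_i)\le\prod_i\mathbb Ef_i(w_i)$ for nonnegative nondecreasing functions $f_i$. Also $\mathbb Ew_i^2=N^{-1}\operatorname{tr}\Psi\Psi^T\le1$.

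For $h\ge1$ and $0\le q\le1$ we have $h^q\le1+(h-1)q$. Writing $Z:=\sum_i\min(p_iw_i^2,\tau)$, we obtain
$$\mathbb E\,h^{Z/\tau}\le\exp\big(3(h-1)/\tau\big).$$
Markov's inequality with $h=R/3$ gives
$$\rho\{Z\ge R\}\le\exp(R/\tau)\,(3/R)^{R/\tau}\le(9/R)^{R/\tau}.\qquad\square$$

## 7 The cost of a small failure probability

When $K$ is at least a fixed power of $N$, Corollary 4.2(ii) gives failure probability $N^{-\Omega(g)}$ in time $N^{g+O(1)}$. We show that a substantially better exchange would speed up sparse recovery for ill-conditioned deterministic matrices.

**Proposition 7.1** *For each integer $r\ge1$ there is $a_r>0$ with the following property. Let $D\ge n\ge2$ and $K:=\lfloor a_rn/\log D\rfloor\ge1$. Let $U$ be an $n\times D$ matrix with*
$$\|U\|\le D^r,\qquad \|Uu\|\ge\|u\|\quad\text{for all }u\in\Sigma_{4K}. \tag{7.1}$$
*There is an invariant family of $2n\times N$ matrices, $N=D^{2r+3}$, which can be sampled from $U$ in polynomial time and satisfies **P0** of order $K$, with $\gamma=1$ and constants depending only on $r$.*

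*If a decoder for this family recovers each $x\in\Sigma_g$ from $\Phi x$ with failure probability at most $\frac12(2N)^{-g}$, then one call to it recovers any $u\in\Sigma_g$ from $Uu$ with probability at least $1/2$.*

**Proof:** Let $\Phi_1$ be an $n\times(N-D)$ matrix with independent centered Gaussian entries of variance $1/n$. Let $Q$ be an independent uniform signed permutation, and set
$$\Phi:=\begin{pmatrix}\Phi_1&0\\0&U\end{pmatrix}Q.$$

Fix $x$, put $\sigma:=\sigma_K(x)$, and split $Qx=(x',x'')$ according to the blocks. For $a_r$ small enough, §8.1 recovers $x'$ with error $O(\sigma+\|e\|)$ and exponentially small failure probability.

Outside its $K$ largest entries, $x$ has at most $D^{2r+1}$ entries of modulus greater than $\sigma D^{-r-1/2}$. The probability that at least $K$ of these land in the second block is at most
$$(D^{2r+1}\cdot D/N)^K=D^{-K}\le\exp(-a_rn/2).$$
Otherwise $x''=u+z$ with $u\in\Sigma_{2K}$ and $\|z\|\le\sigma D^{-r}$, so that $\|Uz\|\le\sigma$. By (7.1), minimizing the residual of the second block over $\Sigma_{2K}$ recovers $u$ with error at most $2(\sigma+\|e\|)$. This proves **P0**.

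Now suppose we are given $Uu$ with $u\in\Sigma_g$. Draw $\Phi$ and decode $y=(0,Uu)$. This vector equals $\Phi x$ for $x=Q^{-1}(0,u)$. Although $x$ depends on $Q$, it takes at most $(2N)^g$ values. A union bound over these values shows that the decoder returns $x$, and hence $u$, with probability at least $1/2$. $\square$

A polynomial time decoder with failure probability $\exp(-cn)$ for all these families would therefore recover vectors of sparsity proportional to $K$ for every matrix satisfying (7.1). We know of no algorithm for this problem with running time $D^{o(g)}$ at sparsity $g$. The proposition is a reduction and does not give an unconditional lower bound.

## 8 Appendix: random matrices satisfying P0

### 8.1 P1 implies P0

Let $K\le a'n/\log(3N/n)$ with $a'$ small, and let $S$ index the $K$ largest entries of $x$. Assume **P1**. By [2], outside an event of exponentially small probability, $\|\Phi z\|\ge\|z\|/2$ on $\Sigma_{2K}$ and $\|\Phi x_{S^c}\|\le2\sigma_K(x)$. As in [6], let $\hat x$ minimize $\|y-\Phi z\|$ over $\Sigma_K$. Then
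$$\|\hat x-x_S\|\le4\|y-\Phi x_S\|\le8\sigma_K(x)+4\|e\|,$$
which gives **P0**.

Unlike **P1**, the property **P0** survives the addition of $O(n)$ arbitrary rows, however they depend on the others. For $\gamma=0$ it also survives left multiplication by any invertible matrix depending on $\omega$.

### 8.2 Heavy tails and $\ell_1$-minimization

Let the rows of $\sqrt n\,\Phi$ be independent copies of a random vector $X$. Suppose that, for all unit vectors $v$,
$$\mathbb E\langle X,v\rangle^2\le1,\qquad \operatorname{Prob}\{|\langle X,v\rangle|>\kappa\}\ge\beta.$$
Let $K\le a'n/\log(3N/n)$, with $a'$ depending on $\beta$. Lemma 2.3 and the proof of Corollary 2.5 in [19] give the following, outside an event of exponentially small probability. For every unit vector $v\in\Sigma_{2K}$, at least $\beta n/2$ entries of $\Phi v$ exceed $\kappa/\sqrt n$ in modulus.

Let $q(y)$ be the $\lceil\beta n/4\rceil$-th largest of the $|y_i|$, and let $\hat x$ minimize $q(y-\Phi z)$ over $\Sigma_K$. Put $q_0:=q(\Phi x_{S^c}+e)$. Fewer than $\beta n/2$ entries of $\Phi(\hat x-x_S)$ exceed $2q_0$ in modulus, so
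$$\|\hat x-x_S\|\le2\sqrt n\,q_0/\kappa.$$
The inequalities of Chebyshev and Hoeffding give $\sqrt n\,q_0\le C(\beta)(\sigma_K(x)+\|e\|)$, again outside an event of exponentially small probability. Thus **P0** holds in the large range.

Theorem C of [19] provides families of this form, with absolute constants $\kappa$ and $\beta$, for which $\ell_1$-minimization fails on a fixed coordinate vector with probability greater than $1/2$. Preconditioning cannot repair this, because it does not change the constraint $\Phi z=y$. So Theorem 4.1 would be false with $\ell_1$-minimization in place of **Sweep**.
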